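# On the number of nonzero eigenvalues of a symmetric tensor

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A nonzero symmetric nonnegative tensor is known to have at least one nonzero eigenvalue. This paper determines how many it must have, up to a factor depending only on the order. For order $m\geqslant3$ and dimension $n$, with eigenvalues counted by algebraic multiplicity, it is shown that: (i) every nonzero complex symmetric tensor has at least $\frac5{16}(m-1)^{n-2}$ nonzero eigenvalues, while the all-ones tensor has at most $(m-1)^{n-1}$; (ii) for $m=3$ and $n\geqslant6$, the minimum lies between $5\cdot2^{n-6}$ and $9\cdot2^{n-6}$; (iii) for adjacency tensors of hypergraphs with at least one edge, there is a lower bound that is best possible within a factor of two when $m$ is odd and $n\geqslant2m$; and (iv) without symmetry, a weakly irreducible nonnegative tensor can have only $n$ nonzero eigenvalues. The main proof uses the monodromy and Hodge theory of a pencil through the Fermat hypersurface.

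KEY WORDS: eigenvalue; symmetric tensor; algebraic multiplicity; hypergraph nullity; monodromy

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$, $1\leqslant i_1,\ldots,i_m\leqslant n$, be a complex tensor of order $m$ and dimension $n$. It is *symmetric* if permuting the indices does not change an entry. For $x\in\mathbb C^n$, write

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[m-1]})_i=x_i^{m-1}.$$

Following Lim [1] and Qi [2], $\lambda\in\mathbb C$ is an *eigenvalue* of $\mathcal A$ if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ for some $x\neq0$. The eigenvalues are the roots of the characteristic polynomial $\operatorname{Res}(\lambda x^{[m-1]}-\mathcal Ax^{m-1})$, which is monic of degree $n(m-1)^{n-1}$.

**Definition 1.1**
The number of nonzero roots of the characteristic polynomial, counted with multiplicity, is denoted by $\nu(\mathcal A)$. The *nullity* of $\mathcal A$ is $n(m-1)^{n-1}-\nu(\mathcal A)$.

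Zhou, Qi, and Wu [3, Theorem 3.1] proved that the only symmetric nonnegative tensor with spectral radius zero is the zero tensor. In other words, $\nu(\mathcal A)\geqslant1$ for all other such tensors. For matrices, nothing more can be said, because there are matrices of rank one. For complex symmetric tensors with $m\geqslant3$, Galuppi, Gesmundo, Turatti, and Venturello [4] proved that $\mathcal A\ne0$ implies $\nu(\mathcal A)\geqslant1$ when $n=2$ or $m=n=3$. They did so by finding the highest order of contact of a line with the discriminant in those cases.

Other work on multiplicities mostly bounds $\nu(\mathcal A)$ from above. Hu and Ye [5] gave such a bound in terms of the marginal rank and treated generic tensors of given marginal rank. Lower bounds for algebraic multiplicities are studied further in [6, 7]. The nullity is known for special hypergraphs, such as single edges [8] and 3-uniform hyperpaths [9]. For an $m$-uniform hypergraph with edge set $E$ and spectral radius $\rho>0$, the coefficients computed by Cooper and Dutle [8, Section 3.3] show that the $m$th powers of the eigenvalues sum to $m^{m-1}(m-1)^{n-m}|E|$. Hence

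$$\nu(\mathcal A)\geqslant m^{m-1}(m-1)^{n-m}|E|/\rho^m.$$

The factor $|E|/\rho^m$ is of order $n^{-m(m-2)}$ for dense hypergraphs. We are not aware of an earlier lower bound of order $(m-1)^n$ that holds for all nonempty hypergraphs, or for all nonzero symmetric tensors.

Our aim is to prove such a bound and to show that it has the right order. Section 2 collects the results that we quote. In Section 3, we prove that every nonzero complex symmetric tensor of order $m\geqslant3$ satisfies

$$\nu(\mathcal A)\geqslant c_m(m-1)^{n-2},\qquad c_3=\frac5{16},\quad c_m=\frac{m-3}{m}\Big(2-\frac{m-3}{(m-1)^2}\Big)\ \ (m\geqslant4).\tag{1.1}$$

Here $c_m\geqslant5/16$ for all $m\geqslant 3$. We also give bounds with a better dependence on $m$ for tensors with few repeated indices, including hypergraphs, and for $m$ large compared with $n$. Section 4 gives nonnegative examples showing how little these bounds can be improved. For instance, the octahedron shows that $c_3$ cannot be raised above $9/16$.

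The nonzero eigenvalues correspond to the singular members of a pencil of hypersurfaces. We show that each of them, counted with multiplicity, can move at most one dimension of the cohomology of the Fermat hypersurface. We then show that, apart from one case treated directly, a fixed proportion of this cohomology must move. Bounding the number of singular fibers from below is a classical theme; see, for example, Beauville [10]. Our counting of leading monomials follows the footprint bound of coding theory [11].

From now on, $m\geqslant3$. We write $F(x)=x_1^m+\cdots+x_n^m$ and $Q_n=\{0,1,\ldots,m-2\}^n$. For $\beta\in Q_n$, let $x^\beta=\prod_i x_i^{\beta_i}$, $|\beta|=\sum_i\beta_i$, and $\beta^*=(m-2-\beta_i)_{1\leqslant i\leqslant n}$. A *form* is a homogeneous polynomial.

## 2. PRELIMINARIES

This section states the known results on resultants, hypersurfaces, and monotone sets that are used later.

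### 2.1. Resultants

The resultant of forms $P_1,\ldots,P_n$ in $n$ variables is a polynomial in their coefficients. It vanishes exactly when the forms have a common nonzero root, and it equals $1$ when each $P_i$ is a power of $x_i$.

**Theorem 2.1** ([12, Chapter 3], [13])

(i) The resultant is multiplicative in each form. It is unchanged when one form is subtracted from another of the same degree. If one form is $x_i-\omega x_j$ with $i\ne j$, the resultant equals, up to sign, that of the other forms after the substitution $x_i=\omega x_j$.

(ii) If all $P_i$ have degree $d$, and $L,\Lambda$ are $n\times n$ matrices, then
$$\operatorname{Res}\big(LP(\Lambda x)\big)=(\det L)^{d^{n-1}}(\det\Lambda)^{d^n}\operatorname{Res}(P).$$

(iii) Let the $P_i$ have degree $d$ over an algebraically closed field $K$, with $\operatorname{Res}(P)\neq0$. For $b\in K^n$, the system $P(x)=b$ has $d^n$ solutions $x^{(j)}$, counted with multiplicity. For every form $g(x)$ of degree $e\geqslant1$,
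$$\operatorname{Res}(P_1-b_1z^d,\ldots,P_n-b_nz^d,g)=\operatorname{Res}(P)^e\prod_jg(x^{(j)}).$$

Let $\lambda_j$ run over the eigenvalues of $\mathcal A$, with multiplicity. By homogeneity,

$$D_{\mathcal A}(t):=\operatorname{Res}(x^{[m-1]}-t\mathcal Ax^{m-1})=\prod_j(1-t\lambda_j),\qquad\text{so}\quad \nu(\mathcal A)=\deg D_{\mathcal A}.\tag{2.2}$$

If $\mathcal A$ and $\mathcal B$ have dimensions $n$ and $k$, then [8, Lemma 3.2] gives, for their direct sum,

$$\nu(\mathcal A\oplus\mathcal B)=(m-1)^k\nu(\mathcal A)+(m-1)^n\nu(\mathcal B).\tag{2.3}$$

### 2.2. Smooth hypersurfaces

In this subsection, $n\geqslant4$. Let $\mathcal U$ be the set of forms $G$ of degree $m$ with $\operatorname{Res}(\nabla G)\neq0$. For $G\in\mathcal U$, the hypersurface $X_G=\{G=0\}\subset\mathbb P^{n-1}$ is smooth. Its primitive middle cohomology has a Hodge decomposition

$$H(G)=H^{n-2}_{\rm prim}(X_G,\mathbb C)=\bigoplus_{p+q=n-2}H^{p,q}(G).$$

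Let $\mathrm{Fil}^p$ be the Hodge filtration, and identify $H^{p,q}$ with $\mathrm{Fil}^p/\mathrm{Fil}^{p+1}$. The spaces $H(G)$ form a flat bundle over $\mathcal U$, whose monodromy commutes with complex conjugation.

**Theorem 2.2** (Picard–Lefschetz; [14, Chapters 2 and 3])
For a dense set of pairs $(G_0,G_1)$ of forms of degree $m$, the following holds. The monodromy $T$ of $H(G_0-tG_1)$ along a small circle around any singular value of $t$ satisfies $\operatorname{rank}(T-I)\leqslant1$.

**Theorem 2.3** (Deligne; [15, Section 4.1])
Let $B\subset\mathbb C$ be the complement of a finite set, and suppose that $G_0-tG_1\in\mathcal U$ for all $t\in B$. The Hodge components of a single-valued flat section of $H(G_0-tG_1)$ over $B$ are flat.

**Theorem 2.4** (Griffiths; [16], [14, Chapter 6])
Let $G\in\mathcal U$, $p+q=n-2$, and $\Omega=\sum_i(-1)^{i-1}x_i\,dx_1\wedge\cdots\wedge\widehat{dx_i}\wedge\cdots\wedge dx_n$.

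(i) Sending $g$ to the residue of $g\Omega/G^{q+1}$ induces an isomorphism from the part of degree $(q+1)m-n$ of $\mathbb C[x]/(\partial_1G,\ldots,\partial_nG)$ onto $H^{p,q}(G)$.

(ii) There are linear maps $\theta_G(h):H^{p,q}(G)\to H^{p-1,q+1}(G)$, holomorphic in $G$ and linear in the form $h$ of degree $m$, with the following property. If $v(t)$ is a holomorphic section of $\mathrm{Fil}^p$ along a holomorphic curve $G(t)$, then its covariant derivative modulo $\mathrm{Fil}^p$ is $\theta_{G(t)}(G'(t))[v(t)]$.

(iii) Under the isomorphisms in (i), $\theta_G(h)$ is multiplication by $h$, up to a nonzero constant.

For $G=F$, the ring in (i) is

$$R=\mathbb C[x]/(x_1^{m-1},\ldots,x_n^{m-1}),$$

which has the basis $\{x^\beta:\beta\in Q_n\}$. We therefore identify

$$H(F)=\operatorname{span}\{x^\beta:\ \beta\in Q_n,\ |\beta|\equiv-n\pmod m\}\subset R.\tag{2.4}$$

The following consequence is standard; compare [17].

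**Proposition 2.1**
Complex conjugation on $H(F)$ sends $x^\beta$ to a nonzero multiple of $x^{\beta^*}$.

*Proof*
The matrices $\operatorname{diag}(\zeta_1,\ldots,\zeta_n)$ with $\zeta_i^m=1$ act on $X_F$. They act on the class $x^\beta$ by the character $\prod_i\zeta_i^{\beta_i+1}$, and these characters are distinct. The action is real, so conjugation sends $x^\beta$ to a class with the conjugate character. This is the character of $x^{\beta^*}$. □

### 2.3. Monotone sets

A subset of $Q_n$ is an *up-set* (respectively, a *down-set*) if it is closed under increasing (respectively, decreasing) coordinates within $Q_n$.

**Theorem 2.5** (Harris–FKG inequality; [18])
If $S\subset Q_n$ is an up-set and $S'\subset Q_n$ is a down-set, then $|S\cap S'|\leqslant|S|\,|S'|/|Q_n|$.

## 3. SYMMETRIC TENSORS

This section contains the lower bounds, Theorems 3.1–3.4. Let $\mathcal A$ be a complex symmetric tensor, and put

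$$f(x)=x^T\mathcal Ax^{m-1},\qquad F_t=F-tf.$$

Symmetry gives

$$\nabla F_t=m\,(x^{[m-1]}-t\mathcal Ax^{m-1}).\tag{3.5}$$

Thus $F_t$ defines a smooth hypersurface exactly when $t$ lies in $B=\{t\in\mathbb C:D_{\mathcal A}(t)\neq0\}$. For $n\geqslant4$, let $W\subset H(F)$ be the subspace fixed by the monodromy action of $\pi_1(B,0)$.

**Lemma 3.1**
For $n\geqslant4$, the codimension of $W$ in $H(F)$ is at most $\nu(\mathcal A)$.

*Proof*
Choose an open disc $\Delta$ centered at $0$ that contains all zeros of $D_{\mathcal A}$. Choose finitely many loops in $\Delta\cap B$ that generate $\pi_1(B,0)$. Take $(G_0,G_1)$ as in Theorem 2.2, sufficiently close to $(F,f)$.

For $t$ on the chosen loops, the segment from $F_t$ to $G_0-tG_1$ lies in $\mathcal U$. These segments identify $H(F)$ with $H(G_0)$, and they identify the two monodromies along each loop.

By (2.2), (3.5), and Rouché's theorem, the pencil $G_0-tG_1$ has at most $\nu(\mathcal A)$ singular values in $\Delta$. Its monodromy group over $\Delta$ is therefore generated by at most $\nu(\mathcal A)$ maps $T$ with $\operatorname{rank}(T-I)\leqslant1$. Their common fixed space has codimension at most $\nu(\mathcal A)$. It is fixed by the chosen loops, so it is contained in $W$. □

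**Definition 3.2**
A form $h$ of degree $m$ is a *direction* of $\mathcal A$ if there are an integer $e\geqslant1$ and a matrix function $M(t)$, holomorphic near $0$ with $M(0)=I$, such that

$$F_t(M(t)x)=F(x)+t^eh(x)+O(t^{e+1}).\tag{3.6}$$

The *relative rank* of $h$ is $r(h)=\dim(hR)/(m-1)^n$.

In particular, $-f$ is always a direction.

**Lemma 3.2**
Let $n\geqslant4$, and let $h$ be a direction of $\mathcal A$. If $v\in W$, then $hv=h\bar v=0$ in $R$, where $\bar v$ is the complex conjugate of $v$ in $H(F)$.

*Proof*
The class $v$ extends to a single-valued flat section over $B$. By Theorem 2.3, each Hodge component $v^{p,q}(t)$ of this section is flat.

Let $G(t)$ be the left side of (3.6). For small $t$, the matrix $M(t)$ gives an isomorphism $X_{G(t)}\to X_{F_t}$, which is the identity at $t=0$. Pulling back $v^{p,q}(t)$ gives a flat section $w(t)$ of $\mathrm{Fil}^p$ along $G(t)$. By Theorem 2.4(ii),

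$$\theta_{G(t)}(G'(t))[w(t)]=0.$$

We have $G'(t)=et^{e-1}(h+O(t))$. Dividing by $et^{e-1}$ and letting $t\to0$ gives $\theta_F(h)v^{p,q}(0)=0$. By Theorem 2.4(iii), $h$ annihilates each Hodge component of $v$, so $hv=0$. Since the monodromy is real, $\bar v$ also belongs to $W$, and $h\bar v=0$. □

**Theorem 3.1**
Let $\mathcal A$ be a complex symmetric tensor of order $m\geqslant3$ and dimension $n$. If $h$ is a direction of $\mathcal A$ and $r=r(h)$, then

$$\nu(\mathcal A)\geqslant r(2-r)\,\frac{(m-1)^n}{m}.\tag{3.7}$$

*Proof*
For $0\neq v\in R$, let $\operatorname{top}(v)$ and $\operatorname{bot}(v)$ be the lexicographically largest and smallest exponents occurring in $v$. On the nonzero vectors of a subspace of dimension $d$, each of these functions takes exactly $d$ values.

Let $J=\{v\in R:hv=0\}$. Let $S_+$ and $S_-$ be the sets of values of $\operatorname{top}$ and $\operatorname{bot}$ on $J\setminus\{0\}$. Then

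$$|S_+|=|S_-|=(1-r)(m-1)^n.$$

Both are up-sets. Indeed, suppose that $v\in J$, $\operatorname{top}(v)=\beta$, and $\beta_i<m-2$. Then $x_iv\in J$, and $\operatorname{top}(x_iv)$ is obtained from $\beta$ by adding $1$ to $\beta_i$. The same holds for $\operatorname{bot}$. Hence $S_-^*=\{\beta^*:\beta\in S_-\}$ is a down-set. By Theorem 2.5, the set $C=Q_n\setminus(S_+\cap S_-^*)$ satisfies

$$|C|\geqslant\big(1-(1-r)^2\big)(m-1)^n.\tag{3.8}$$

Now form the direct sum of $\mathcal A$ with the zero tensor of dimension $k\geqslant3$. The form $h$ is a direction of this sum, as one sees by using $M(t)\oplus I$. The ideal $J$ is replaced by its tensor product with the ring of the new variables, so $S_\pm$ is replaced by $S_\pm\times Q_k$.

Let $W_k$ be the fixed space for the enlarged tensor, and let $0\neq v\in W_k$. Lemma 3.2 gives

$$\operatorname{top}(v)\in S_+\times Q_k,\qquad \operatorname{bot}(\bar v)\in S_-\times Q_k.$$

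The map $\beta\mapsto\beta^*$ reverses the lexicographic order, so $\operatorname{bot}(\bar v)=\operatorname{top}(v)^*$ by Proposition 2.1. Consequently, $\operatorname{top}(v)\notin C\times Q_k$. By (2.3), Lemma 3.1, and (2.4),

$$(m-1)^k\nu(\mathcal A)\geqslant\operatorname{codim}W_k\geqslant\#\{(\beta,\gamma)\in C\times Q_k:\ |\beta|+|\gamma|\equiv-n-k\pmod m\}.$$

If $\zeta^m=1$ and $\zeta\ne1$, then $|1+\zeta+\cdots+\zeta^{m-2}|=1$. Thus, for each residue $a$, the number of $\gamma\in Q_k$ with $|\gamma|\equiv a\pmod m$ is

$$\frac1m\sum_{\zeta^m=1}\zeta^{-a}(1+\zeta+\cdots+\zeta^{m-2})^k\geqslant\frac{(m-1)^k-(m-1)}m.$$

Dividing by $(m-1)^k$ and letting $k\to\infty$ gives $\nu(\mathcal A)\geqslant|C|/m$. Now (3.7) follows from (3.8). □

**Lemma 3.3**
Let $h$ be a form of degree $m$ whose image in $R$ is nonzero, and let $\alpha$ be the lexicographically largest exponent of that image. Then

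$$r(h)\geqslant\prod_{i=1}^n\Big(1-\frac{\alpha_i}{m-1}\Big)\geqslant\begin{cases}1/8,&m=3,\\[2pt] (m-3)/(m-1)^2,&m\geqslant4.\end{cases}$$

*Proof*
If $\beta$ and $\alpha+\beta$ lie in $Q_n$, then $\operatorname{top}(hx^\beta)=\alpha+\beta$. This gives $\prod_i(m-1-\alpha_i)$ linearly independent elements of $hR$, which proves the first inequality.

If $m=3$, then $\alpha$ has three entries equal to $1$, and the product is $1/8$. If $m\geqslant4$, the logarithm of the product is concave on the polytope defined by $0\leqslant\alpha_i\leqslant m-2$ and $\sum_i\alpha_i=m$. Its minimum is attained at a vertex, and every vertex is a permutation of $(m-2,2,0,\ldots,0)$. □

The *adjacency tensor* of an $m$-uniform hypergraph has the entry $1/(m-1)!$ when $\{i_1,\ldots,i_m\}$ is an edge, and $0$ otherwise [8]. The next theorem applies to it with $s=1$, provided that there is an edge.

**Theorem 3.2**
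Let $\mathcal A\neq0$ be a complex symmetric tensor of order $m\geqslant3$ and dimension $n$. Suppose that no index occurs more than $s$ times in any nonzero entry, where $1\leqslant s\leqslant m-2$. Then

$$\nu(\mathcal A)\geqslant p(2-p)\,\frac{(m-1)^n}m,\qquad p=\Big(1-\frac s{m-1}\Big)^{m/s}.\tag{3.9}$$

If $s\leqslant(m-1)/2$, then $p(2-p)\geqslant15/64$.

*Proof*
The direction $h=-f$ is nonzero in $R$, and its exponents are at most $s$. By concavity of the logarithm,

$$1-\frac a{m-1}\geqslant\Big(1-\frac s{m-1}\Big)^{a/s}\qquad(0\leqslant a\leqslant s).$$

Lemma 3.3 gives $r(h)\geqslant p$. Since $r(2-r)$ increases on $[0,1]$, Theorem 3.1 gives (3.9). Finally, $1-u\geqslant4^{-u}$ for $0\leqslant u\leqslant1/2$. Hence $s\leqslant(m-1)/2$ implies $p\geqslant4^{-m/(m-1)}\geqslant1/8$. □

For a general tensor, $f$ may vanish in $R$. The next two lemmas deal with this possibility.

**Lemma 3.4**
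At least one of the following statements holds.

(a) The tensor $\mathcal A$ has a direction whose image in $R$ is nonzero.

(b) There is a matrix function $\Lambda(t)$, holomorphic near $0$ with $\Lambda(0)=I$, such that $F_t(x)=F(\Lambda(t)x)$.

*Proof*
Let $V$ be the span of the monomials $x^\beta$ with $\beta\in Q_n$ and $|\beta|=m$. Consider the map $(M,u)\mapsto(F+u)(M^{-1}x)$ from $GL_n(\mathbb C)\times V$ to the forms of degree $m$. Its differential at $(I,0)$ is

$$(N,u)\longmapsto u-m\sum_{i,j}N_{ij}x_i^{m-1}x_j.$$

Since $m\geqslant3$, the $n^2$ monomials $x_i^{m-1}x_j$ are distinct. They are exactly the monomials of degree $m$ outside $V$, so the differential is bijective.

The inverse function theorem gives holomorphic $M(t)$ and $u(t)\in V$ with $M(0)=I$, $u(0)=0$, and $F_t(M(t)x)=F+u(t)$. If $u$ is not identically zero, its first nonzero Taylor coefficient gives (a). Otherwise, (b) holds with $\Lambda=M^{-1}$. □

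**Lemma 3.5**
If $\mathcal A\neq0$ and statement (b) of Lemma 3.4 holds, then $\nu(\mathcal A)\geqslant\frac12(m-1)^{n-1}$.

*Proof*
We show that $2\nu(\mathcal A)$ is a multiple of $(m-1)^{n-1}$, and then that it is not zero.

*Step 1: divisibility.* We have $\nabla F_t=m\Lambda^T(\Lambda x)^{[m-1]}$. By Theorem 2.1(ii),

$$D_{\mathcal A}(t)=(\det\Lambda(t))^{m(m-1)^{n-1}}.\tag{3.10}$$

Over any field containing $\mathbb C$, an invertible matrix that preserves $F$ preserves its Hessian determinant up to a scalar. This determinant is a nonzero multiple of $\prod_ix_i^{m-2}$. By unique factorization, the stabilizer $\Gamma$ of $F$ is therefore the finite group of monomial matrices whose nonzero entries are $m$th roots of unity.

It follows that the invertible solutions $L$ of $F(Lx)=F_t(x)$ form the finite set $\Gamma\Lambda$, over any field containing $\mathbb C(t)$ and the entries of $\Lambda$. These equations have coefficients in $\mathbb C(t)$. Hence $\Lambda$ is algebraic over $\mathbb C(t)$, and its conjugates lie in $\Gamma\Lambda$.

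Since $(\det\gamma)^{2m}=1$ for $\gamma\in\Gamma$, the function $\delta=(\det\Lambda)^{2m}$ is rational. By (3.10), $D_{\mathcal A}^2=\delta^{(m-1)^{n-1}}$. Comparing degrees proves the divisibility.

In the remaining steps, suppose that $\nu(\mathcal A)=0$. Then $D_{\mathcal A}=1$, and $\det\Lambda=1$ by (3.10).

*Step 2: $\Lambda$ is a polynomial.* Expand any branch of $\Lambda$ in Puiseux series at a point $t_0\in\mathbb C$, and write

$$(\Lambda x)_i=(t-t_0)^{o_i}\ell_i(x)+\text{higher-order terms},$$

where each $\ell_i$ is a nonzero linear form. The Hessian determinant of $F_t$ is a nonzero constant times $\prod_i(\Lambda x)_i^{m-2}$. It is polynomial in $t$, so $\sum_io_i\geqslant0$. On the other hand, $\det\Lambda=1$ implies $\sum_io_i\leqslant0$, with equality only if the $\ell_i$ are linearly independent. Thus they are independent.

Let $o=\min_io_i$. The coefficient of $(t-t_0)^{mo}$ in $F_t$ is $\sum_{o_i=o}\ell_i^m$, which is nonzero by independence. Hence $o\geqslant0$, and all $o_i$ vanish. The branch therefore has a finite invertible limit $\Lambda_0$ at $t_0$.

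Continuation around $t_0$ replaces the branch by $\gamma\Lambda$, with $\gamma\in\Gamma$, and does not change its limit. So $\gamma\Lambda_0=\Lambda_0$ and $\gamma=I$. Thus $\Lambda$ has neither poles nor branch points in $\mathbb C$. Being algebraic, it is a polynomial.

*Step 3: a contradiction.* The matrix $\Xi=\Lambda'\Lambda^{-1}$ is polynomial, and it is nonzero because $f\neq0$. For a matrix $N$, define the derivation $\partial_N$ by $(\partial_NG)(y)=\nabla G(y)^TNy$. Differentiating $F(\Lambda(t)x)=F-tf$ twice gives

$$\partial_\Xi^2F+\partial_{\Xi'}F=0.$$

Let $N\neq0$ be the leading coefficient of $\Xi$. The coefficient of $t^{2\deg\Xi}$ in this identity is $\partial_N^2F=0$. Therefore $F(e^{sN}y)$ is affine in $s$. Taking its gradient in $y$ gives

$$(e^{sN}y)^{[m-1]}=e^{-sN^T}\big(y^{[m-1]}+s\,w(y)\big)\tag{3.11}$$

for some polynomial vector $w$.

Let $\mu$ be an eigenvalue of $N$ of largest modulus, and take $y$ to be a corresponding eigenvector. Comparing the exponentials in (3.11) shows that $-(m-1)\mu$ is an eigenvalue of $N$. Thus $\mu=0$, and $N$ is nilpotent.

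Let $k\geqslant1$ satisfy $N^k\neq0=N^{k+1}$, and now take $y$ with $N^ky\neq0$. The left side of (3.11) has degree $k(m-1)$ in $s$, and the right side has degree at most $k+1$. This forces $m=3$ and $k=1$.

In this last case, $F(y+sNy)$ is affine in $s$, so $\sum_iy_i(Ny)_i^2=0$ identically. The coefficient of $y_j^3$ gives $N_{jj}=0$. For $i\neq j$, the coefficient of $y_iy_j^2$ is $N_{ij}^2+2N_{jj}N_{ji}$, so $N_{ij}=0$. This contradicts $N\neq0$. □

We can now prove the main result.

**Theorem 3.3**
Every nonzero complex symmetric tensor $\mathcal A$ of order $m\geqslant3$ and dimension $n$ satisfies $\nu(\mathcal A)\geqslant c_m(m-1)^{n-2}$, where $c_m$ is given by (1.1).

*Proof*
In case (a) of Lemma 3.4, substitute the bound of Lemma 3.3 into (3.7). In case (b), use Lemma 3.5 and $c_m\leqslant(m-1)/2$. The latter inequality is clear for $m=3$. For $m\geqslant4$, it follows from $c_m\leqslant2(m-3)/m$. □

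**Corollary 3.1**
Let $\mathcal A$ be a complex symmetric tensor of order $m\geqslant3$ and dimension $n$.

(i) If $\mathcal A$ is a direct sum with $k$ nonzero summands, then $\nu(\mathcal A)\geqslant kc_m(m-1)^{n-2}$.

(ii) If $\mathcal A$ is not a multiple of the unit tensor $\mathcal I$, then every eigenvalue has algebraic multiplicity at most $n(m-1)^{n-1}-c_m(m-1)^{n-2}$.

*Proof*
For (i), combine Theorem 3.3 with (2.3). For (ii), apply Theorem 3.3 to $\mathcal A-\lambda\mathcal I$. □

Statement (i) applies to the decomposition of a symmetric nonnegative tensor into weakly irreducible blocks [3, Theorem 3.2].

**Remark 1**
Symmetry cannot be replaced by nonnegativity and weak irreducibility. For $n\geqslant2$, let $\mathcal B$ have the entries $b_{i\ldots i,\,i+1}=1$, with indices taken modulo $n$, and zero elsewhere. Its graph contains a directed cycle through all indices, so $\mathcal B$ is weakly irreducible. Its polynomial $D_{\mathcal B}$ is the resultant of the forms $x_i^{m-2}(x_i-tx_{i+1})$.

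By multiplicativity, this is a product of determinants, one for each choice of a linear factor from every form. Choosing $x_i-tx_{i+1}$ for all $i$ gives $1-t^n$, and every other choice gives $1$. Hence $\nu(\mathcal B)=n$.

**Remark 2**
The condition $m\geqslant3$ is also needed, since nonzero complex symmetric matrices can be nilpotent. Theorem 3.3 excludes this for higher orders. By the reduction in [4], it therefore also implies the finiteness statement in [4, Conjecture 1.3].

### 3.1. Tensors of large order

When $m$ is large compared with $n$, an elementary argument gives a better constant. It compares degrees before and after differentiation, in the spirit of Davenport's inequality for polynomials [19]. Dimension two was treated in [4].

**Theorem 3.4**
Every nonzero complex symmetric tensor $\mathcal A$ of order $m\geqslant3$ and dimension $n\geqslant2$ satisfies

$$\nu(\mathcal A)\geqslant(m-n)(m-1)^{n-2}.$$

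*Proof*
Write $\nu=\nu(\mathcal A)$ and $P(x)=x^{[m-1]}-t\mathcal Ax^{m-1}$. The image of $\{f=0\}$ under $x\mapsto x^{[m-1]}$ has dimension $n-1$. Choose $b\in\mathbb C^n$ outside this image.

Let $K$ be the algebraically closed field of Puiseux series in $1/t$. For $0\ne u\in K$, let $\deg u$ be the largest exponent of $t$ in $u$. Let $x^{(j)}$, $1\leqslant j\leqslant(m-1)^n$, be the solutions of $P(x)=b$ in $K^n$. By Theorem 2.1(iii), for each complex form $g$ of positive degree,

$$T_g=D_{\mathcal A}^{\deg g}\prod_jg(x^{(j)})$$

is a polynomial in the coefficients of $P$, and hence in $t$. The same formula at $t=0$ shows that $T_f(0)\neq0$, by the choice of $b$. Thus no $f(x^{(j)})$ vanishes, and

$$0\leqslant\deg T_f=m\nu+\sum_j\deg f(x^{(j)}).\tag{3.12}$$

Put $u_j=b^Tx^{(j)}=F_t(x^{(j)})$. Differentiating and using (3.5), we obtain $u_j'=mu_j'-f(x^{(j)})$. Hence $f(x^{(j)})=(m-1)u_j'$, so $u_j\neq0$ and

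$$\deg f(x^{(j)})\leqslant\deg u_j-1.\tag{3.13}$$

Now take $g=b^Tx$. Replacing $P$ by $c^{m-1}P$ multiplies its resultant by $c^{n(m-1)^n}$ and divides each solution by $c$. So $T_g$ is homogeneous of degree $(n-1)(m-1)^{n-1}$ in the coefficients of $P$. These coefficients are affine in $t$, and therefore

$$\nu+\sum_j\deg u_j\leqslant(n-1)(m-1)^{n-1}.\tag{3.14}$$

Combining (3.12)–(3.14) gives $(m-1)\nu\geqslant(m-1)^n-(n-1)(m-1)^{n-1}$, as required. □

## 4. SYMMETRIC NONNEGATIVE TENSORS WITH FEW NONZERO EIGENVALUES

We now compute $\nu$ for two families of nonnegative tensors and compare the values with the bounds of Section 3.

### 4.1. Two families

Let $Z(s)$ be the number of tuples $(\omega_2,\ldots,\omega_s)$ of $(m-1)$th roots of unity with $1+\omega_2+\cdots+\omega_s\neq0$. Then $Z(1)=1$ and $Z(s)\leqslant(m-1)^{s-1}$. For odd $m$, we have $Z(2)=m-2$.

The edges of a *complete $m$-partite hypergraph* are all sets with exactly one vertex in each of its $m$ parts. The spectra of these hypergraphs were studied in [8, Section 4.5]. Here we need the multiplicities.

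**Proposition 4.1**

(i) The all-ones tensor $\mathcal J$ of dimension $n$ has $\nu(\mathcal J)=Z(n)$.

(ii) The adjacency tensor of the complete $m$-partite hypergraph with parts of sizes $s_1,\ldots,s_m\geqslant1$ has $\nu=m^{m-1}\prod_iZ(s_i)$.

*Proof*
For (i), subtract the first form in (2.2) from the others. For $i\geqslant2$, the $i$th form becomes

$$x_i^{m-1}-x_1^{m-1}=\prod_{\omega^{m-1}=1}(x_i-\omega x_1).$$

Theorem 2.1(i) and $D_{\mathcal J}(0)=1$ give

$$D_{\mathcal J}(t)=\prod_{\omega_2,\ldots,\omega_n}\big(1-t(1+\omega_2+\cdots+\omega_n)^{m-1}\big),$$

which has degree $Z(n)$.

For (ii), perform the same subtraction within each part. The polynomial $D$ becomes a product of resultants of systems

$$y_i^{m-1}-t\prod_{j\neq i}w_jy_j,\qquad 1\leqslant i\leqslant m.\tag{4.15}$$

There is one system for each choice of roots of unity in all the parts, and $w_j=1+\omega_{j,2}+\cdots+\omega_{j,s_j}$.

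When all $w_j=1$, system (4.15) is that of a single edge. Its resultant is $(1-t^m)^{m^{m-2}}$ by [8, Section 4.2]. If all $w_j$ are nonzero, choose $a_i$ with $a_i^m=\prod_{j\neq i}w_j$, substitute $y_i=a_iz_i$, and divide the $i$th form by $a_i^{m-1}$. This gives the single-edge system with $t\prod_ia_i$ in place of $t$. The resultant changes by a factor independent of $t$, and evaluation at $t=0$ shows that this factor is $1$. So the resultant of (4.15) is

$$\Big(1-t^m\prod_jw_j^{m-1}\Big)^{m^{m-2}}.$$

By continuity, this holds for all $w_j$. The degree is $m^{m-1}$ if every $w_j$ is nonzero, and $0$ otherwise. Summing over all choices proves (ii). □

### 4.2. Sharpness of the bounds

**Theorem 4.1**
Let $m\geqslant3$ and $n\geqslant2$.

(i) The minimum of $\nu$ over nonzero complex symmetric tensors lies between $\max\{c_m,m-n\}(m-1)^{n-2}$ and $(m-1)^{n-1}$. The same holds for nonzero nonnegative symmetric tensors and for positive symmetric tensors. Each minimum is thus of exact order $(m-1)^n$ for fixed $m$, and equals $(1-o(1))(m-1)^{n-1}$ as $m/n\to\infty$.

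(ii) For $m=3$ and $n\geqslant6$, the minimum over nonzero symmetric tensors, complex or nonnegative, lies between $5\cdot2^{n-6}$ and $9\cdot2^{n-6}$.

(iii) Among $m$-uniform hypergraphs on $n$ vertices with at least one edge, the minimum of $\nu$ is less than twice the bound (3.9) with $s=1$, if $m$ is odd and $n\geqslant2m$. It is less than nine times that bound if $m$ is even and $n\geqslant m$.

*Proof*
Statement (i) follows from Theorems 3.3 and 3.4 and Proposition 4.1(i).

For odd $m$, take the complete $m$-partite hypergraph with all parts of size two, and add $n-2m$ isolated vertices. By Proposition 4.1(ii) and (2.3),

$$\nu=m^{m-1}(m-2)^m(m-1)^{n-2m}.\tag{4.16}$$

For $m=3$, the edges are the faces of an octahedron, and $\nu=9\cdot2^{n-6}$. Together with Theorem 3.3, this proves (ii).

Let $p=((m-2)/(m-1))^m$, which increases to $1/e$ with $m$. The ratio of (4.16) to the bound (3.9) with $s=1$ is

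$$\frac{(m/(m-1))^m}{2-p}.$$

This equals $9/5$ for $m=3$. For $m\geqslant5$, it is at most $(5/4)^5/(2-1/e)<2$.

For even $m$, take one edge and $n-m$ isolated vertices. Then $\nu=m^{m-1}(m-1)^{n-m}$, and the ratio is $(m/(m-1))^m/(p(2-p))$. This decreases with $m$ and equals $648/73<9$ at $m=4$. □

We end by noting what is not settled. The exact minimum of $\nu$ is not determined here. In particular, we do not know whether the octahedron is extremal for $m=3$. For unrestricted symmetric tensors with $n$ large compared with $m$, the bounds in Theorem 4.1(i) differ by a factor of order $m$. Theorem 3.2 gives a lower bound of an absolute constant times $(m-1)^{n-1}$ when no index occurs more than $(m-1)/2$ times in a nonzero entry. Whether such a bound holds without this restriction remains open.
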